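# First-order methods for cone programming with iteration-complexity determined by the singular values

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the system $\mathcal Eu-e\in\mathcal K^*$, $u\in\mathcal U$, which includes the primal-dual optimality conditions of cone programming. Suppose that the norms come from scalar products and that a solution lies within a given distance $R$ of the initial point. Lan, Lu and Monteiro reach residual $\epsilon$ in $\mathcal O(\|\mathcal E\|R/\epsilon)$ iterations. We give a deterministic method that needs
$$\mathcal O\Big(1+\inf_{\tau>0}\Big\{\frac{\tau R}{\epsilon}+\sum_i\ln_+\frac{\sigma_i}{\tau}\Big\}\Big)$$
iterations, where the $\sigma_i$ are the singular values of $\mathcal E$, which the method does not know. An iteration uses a fixed number of projections and matrix-vector products, together with low-rank linear algebra. For every operator with a large enough kernel, the number of projections is optimal among deterministic methods that access $\mathcal U$ only by projection, up to a constant factor and the term $i=1$ of the sum. We prove a similar upper bound on the number of gradient evaluations in smooth convex minimization, in terms of the eigenvalues of any fixed operator that bounds the curvature.

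**Keywords** Cone programming · first-order methods · space dilation · singular values · lower complexity bounds

**Mathematics Subject Classification** 65K05 · 90C22 · 90C25 · 90C60

## 1 Introduction

In [10], Lan, Lu and Monteiro analyzed a variant of Nesterov's method [18] for the convex program
$$\bar f=\min\{f(u):u\in\mathcal U\},\tag{1}$$
where $f$ has an $L_f$-Lipschitz gradient. For a scalar product norm, their Theorem 2 bounds the error after $k$ iterations by $2L_fR^2/(k(k+2))$, where $R$ bounds the distance from the initial point to a minimizer. They wrote the optimality conditions of a cone program as a constrained cone linear system (CCLS)
$$\mathcal Eu-e\in\mathcal K^*,\qquad u\in\mathcal U.\tag{2}$$
Their Corollary 1 then gives a point $u\in\mathcal U$ with $\operatorname{dist}_{\mathcal K^*}(\mathcal Eu-e)\le\epsilon$ in $\lceil2\|\mathcal E\|R/\epsilon\rceil$ iterations.

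If only $L_f$ or $\|\mathcal E\|$ is taken into account, these bounds can be improved only by constant factors [14,17]. The best constant for (1) was found by Jang, Das Gupta and Ryu [6]. Faster rates for cone programs are available in terms of geometric condition measures; see Xiong and Freund [25]. They are also available for (1) when the feasible set and the smoothness are described by suitably different $\ell_p$ norms [12,13,20].

Another source of faster rates is the spectrum of the operator. For linear equations, conjugate gradients remove a few large eigenvalues in a few extra iterations [2]. In dimension $k$, cutting plane methods solve general convex problems with about $k\ln(1/\epsilon)$ oracle calls [17,24]. One can nest a cutting plane method for a known block of variables with a gradient method for the others [4], but the two complexities then multiply. The spectrum-dependent bounds of Liu et al. [11] concern quadratics and functions with Lipschitz Hessians. The quasi-Newton bounds of Jiang and Mokhtari [7] also use a Lipschitz Hessian, and they depend on the dimension.

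The closest work is that of Karmarkar, O'Carroll and Sidford [8,9] on bilinear problems. They learn a low-rank model of the matrix, and a bound on a Frobenius norm leads to a number of matrix-vector products of order $\epsilon^{-2/3}$, up to logarithms. Only these products are counted, and each step solves a saddle point problem for the model over the original sets. In semidefinite programming, however, each projection onto the cone requires an eigenvalue decomposition, so projections must be counted too.

In this paper we count both operations, and we show that the cutting plane cost and the first-order cost add. For scalar product norms we prove the following.

- Given $R$, system (2) is solved to residual $\epsilon$ with $\mathcal O(1+\mathcal N)$ projections and matrix-vector products (Corollary 1), where
$$\mathcal N:=\inf_{\tau>0}\Big\{\frac{\tau R}{\epsilon}+\sum_i\ln_+\frac{\sigma_i(\mathcal E)}{\tau}\Big\}.\tag{3}$$
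No error bound or Slater condition is needed.
- If $\ker\mathcal E$ is large enough, a deterministic method that accesses $\mathcal U$ only by projection needs this many projections, up to a constant factor and the term $i=1$ (Theorem 4).
- If the curvature of $f$ is bounded by a fixed operator $H$, then $L_f$ can be replaced by any $L>0$ at an additive cost of $\mathcal O(\sum_i\ln_+(\sigma_i(H)/L))$ gradient evaluations (Theorem 3). This method also takes $R$ as input, and it solves variable-metric subproblems over $\mathcal U$.

Taking $\tau=\|\mathcal E\|$ shows that $\mathcal N\le\|\mathcal E\|R/\epsilon$. Other choices give
$$\mathcal N\le2\Big(\frac{\|\mathcal E\|_FR}{\epsilon}\Big)^{2/3},\qquad \mathcal N\le1+\frac{\sigma_{k+1}(\mathcal E)R}{\epsilon}+k\ln_+\frac{\|\mathcal E\|R}{\epsilon}\quad\forall k\ge0.\tag{4}$$
Thus the bound is never worse than that of [10] by more than a constant factor, and it can be better by an arbitrarily large one.

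Section 2 turns (2) into a cocoercive equation. Section 3 presents the scheme behind all our upper bounds. Section 4 applies it to (2) and (1), and also treats arbitrary norms on the space of $u$. Section 5 proves the lower bound, and Section 6 discusses limitations.

### 1.1 Notation

All spaces are finite dimensional. Except in Corollary 3, they carry scalar product norms and are identified with their duals. We write $\Pi_C$ and $\operatorname{dist}_C$ for the projection onto and the distance to a closed convex set $C$. We put $l_f(u;x):=f(x)+\langle f'(x),u-x\rangle$ and $\ln_+x:=\ln\max\{1,x\}$.

The singular values of an operator $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. Their $\ell_p$ norm is $\|M\|_{(p)}$, so $\|M\|_F=\|M\|_{(2)}$. We set
$$S_M(\tau):=\sum_i\ln_+(\sigma_i(M)/\tau),\qquad c_0:=8272 .$$

For $H\succ0$, a map $G$ is *$H$-cocoercive* on a set $\mathcal Z$ if
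$$\langle H^{-1}(G(z')-G(z)),\,G(z')-G(z)\rangle\le\langle G(z')-G(z),\,z'-z\rangle\quad\forall z,z'\in\mathcal Z.\tag{5}$$
All constants hidden by $\mathcal O(\cdot)$ are absolute.

## 2 A cocoercive reformulation of cone programming

In (2), $\mathcal E:U\to V$ is linear, $\mathcal U\subseteq U$ is closed and convex, and $\mathcal K^*$ is the dual of a closed convex cone $\mathcal K\subseteq V$. We fix an initial point $u_0\in\mathcal U$. As in [10], the following is assumed whenever (2) is discussed.

**Assumption 1** *System (2) has a solution $\bar u$.*

The main example comes from the pair of cone programs
$$\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal L\},\qquad\max\{\langle b,y\rangle:c-\mathcal A^*y\in\mathcal L^*\},\tag{6}$$
where $\mathcal A:X\to Y$ is linear and $\mathcal L\subseteq X$ is a closed convex cone. Following formulation (11) of [10], take $u=(x,y)$, $\mathcal U=\mathcal L\times Y$, $\mathcal K^*=\mathcal L^*\times\{0\}\times\mathbb R_-$ and
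$$\mathcal Eu-e=\big(c-\mathcal A^*y,\ \mathcal Ax-b,\ \langle c,x\rangle-\langle b,y\rangle\big).\tag{7}$$
Assumption 1 then says that both problems in (6) have optimal solutions and that their values agree.

Fix $\tau>0$, and put $E:=\mathcal E/\tau$ and $C:=(e+\mathcal K^*)/\tau$. For $z=(u,v)\in U\times V$ define
$$p(z):=\Pi_{\mathcal U}(u-E^*v),\qquad\zeta(z):=\Pi_C(Eu+v),\qquad r(z):=Ep(z)-\zeta(z),$$
$$G(z):=W\begin{pmatrix}u-p(z)\\Eu-\zeta(z)\end{pmatrix},\qquad W:=\begin{pmatrix}I&E^*\\E&-I\end{pmatrix}.\tag{8}$$
The second block of $G(z)$ equals $-r(z)$. Directions of this form are familiar from projection methods for affine variational inequalities; see Solodov and Tseng [23]. The properties below hold however small $\tau$ is.

**Proposition 1** *The map $G$ is $W^2$-cocoercive, and $S_{W^2}(2)\le4S_{\mathcal E}(\tau)$. Moreover,*
$$\langle G(z),z-(\bar u,\bar v)\rangle\ge\langle r(z),\bar v\rangle\qquad\forall z\in U\times V,\ \bar v\in V.\tag{9}$$

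*Proof.* Consider two points with difference $(\delta u,\delta v)$. Let $\xi$, $\eta$ and $\delta G$ be the corresponding differences of $u-p(z)$, $Eu-\zeta(z)$ and $G(z)$. Monotonicity of the normal cones of $\mathcal U$ and $C$ gives
$$\langle\xi-E^*\delta v,\ \delta u-\xi\rangle\ge0,\qquad\langle\eta+\delta v,\ E\delta u-\eta\rangle\ge0 .$$
When these are added, the terms $\langle E\delta u,\delta v\rangle$ cancel, and we obtain
$$\|\xi\|^2+\|\eta\|^2\le\langle\xi,\delta u+E^*\delta v\rangle+\langle\eta,E\delta u-\delta v\rangle=\langle\delta G,(\delta u,\delta v)\rangle .$$
The operator $W$ is self-adjoint, and $W^2=\operatorname{diag}(I+E^*E,\,I+EE^*)\succ0$. The left side is therefore $\langle W^{-2}\delta G,\delta G\rangle$, which proves (5).

The bound on $S_{W^2}(2)$ follows from $\ln_+((1+x^2)/2)\le2\ln_+x$ for $x\ge0$. Finally, $G(\bar u,0)=0$, so (5) gives $\langle G(z),z-(\bar u,0)\rangle\ge0$. This is (9), because the second block of $G(z)$ is $-r(z)$. ∎

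## 3 A space dilation scheme

Let $\mathcal Z$ be a closed convex subset of a space $Z$. In round $t$, the scheme evaluates a map $G_t:\mathcal Z\to Z$ at two points. This map may depend on the earlier rounds.

If the two values are close, the scheme takes an extragradient step, as in [15,19]. Otherwise it dilates the metric along their difference, as in Shor's $r$-algorithm [22], and leaves the relative weight of the two values undecided. When that weight has moved far enough from $1/2$, it is fixed and the dilation is undone. The analysis shows that undoing a dilation gains more than creating it costs. Potential arguments that add and drop constraints go back to Vaidya [24] and Atkinson and Vaidya [1].

The scheme maintains a strongly convex quadratic $\phi$ and an index set $J$. The Hessian of $\phi$ is always
$$\rho^{-2}I+\frac1{64}\sum_{j\in J}q_jq_j^T .\tag{10}$$
Let $B_t$ be this Hessian at the start of round $t$. Put $\|x\|_t:=\langle B_tx,x\rangle^{1/2}$ and $\|g\|_t^*:=\langle B_t^{-1}g,g\rangle^{1/2}$.

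**Space dilation scheme:**

0) Let $z_1\in\mathcal Z$, $L,R>0$ and an integer $T\ge1$ be given. Set $t=1$, $J=\emptyset$ and
$$\rho^2=\frac{4R^2}{T},\qquad\gamma=\frac1{4L\rho^2}=\frac{T}{16LR^2},\qquad\phi(z)=\frac{\|z-z_1\|^2}{2\rho^2}.$$

1) Compute $g_t=G_t(z_t)$. Let $w_t$ solve
$$\min\{\langle g_t,z\rangle:\ z\in\mathcal Z,\ \tfrac12\|z-z_t\|_t^2\le\tfrac12\},$$
and let $\lambda_t\ge0$ be a Lagrange multiplier of the last constraint. Compute $g_t'=G_t(w_t)$.

2) Set $\theta_t=1/\max\{1/\gamma,\ \lambda_t,\ 2\|g_t'-g_t\|_t^*\}$ and $q_t=\theta_t(g_t'-g_t)$. Define the affine functions
$$\ell_t(z)=\theta_t\lambda_t\langle B_t(z_t-w_t),z-w_t\rangle,\qquad s_t(z)=\langle q_t,z-w_t\rangle .$$
Call the round *full* if $\theta_t=\gamma$, *deep* if $\theta_t<\gamma$ and $\theta_t\lambda_t=1$, and a *dilation* otherwise.

3) In a full or deep round, add $\ell_t+s_t$ to $\phi$ and set $\beta_t=1$. In a dilation, add $\ell_t+s_t/2+s_t^2/128$ to $\phi$ and put $t$ in $J$. Let $z_{t+1}$ minimize $\phi$ over $\mathcal Z$.

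4) *Release* every $j\in J$ with $|s_j(z_{t+1})|>16$. To release $j$, set $\beta_j=1/2+s_j(z_{t+1})/64$, replace $s_j/2+s_j^2/128$ by $\beta_js_j$ in $\phi$, and remove $j$ from $J$.

5) If $t<T$, increase $t$ by one and return to step 1. Otherwise release all remaining indices and stop.

**end**

The multiplier in step 1 exists because $z_t$ is a Slater point. The optimality conditions are $\lambda_t(1-\|w_t-z_t\|_t)=0$ and
$$\langle g_t-\lambda_tB_t(z_t-w_t),\,z-w_t\rangle\ge0\qquad\forall z\in\mathcal Z.\tag{11}$$
By step 2,
$$\theta_t\le\gamma,\qquad\theta_t\lambda_t\le1,\qquad\|q_t\|_t^*\le1/2,\tag{12}$$
and the last relation is an equality in a dilation.

Let $n_f$ and $n_d$ be the numbers of full rounds and dilations, and put $\bar g_t:=(1-\beta_t)g_t+\beta_tg_t'$. The main property of the scheme is the following.

**Theorem 1** *Suppose that $G_1,\dots,G_T$ are $H$-cocoercive on $\mathcal Z$ for a common $H\succ0$. Then all $\beta_t$ lie in $[0,1]$, and $|J|\le517\,S_H(L)$ at all times. If $T\ge c_0S_H(L)$, then every $z\in\mathcal Z$ with $\|z-z_1\|\le R$ satisfies*
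$$\sum_{t=1}^T\theta_t\langle\bar g_t,w_t-z\rangle+n_d\ \le\ n_f-\frac T8 .\tag{13}$$

The proof uses three lemmas. The first concerns releases.

**Lemma 1** *Releasing $j$ in round $t$ does not change the minimizer $z_{t+1}$ of $\phi$ over $\mathcal Z$, and it raises the minimum by $s_j(z_{t+1})^2/128$. Moreover, $\beta_j\in[0,1]$.*

*Proof.* The old and new terms have the same gradient at $z_{t+1}$, and the new value exceeds the old one by $s_j(z_{t+1})^2/128$. Since $\phi$ remains strongly convex, the first claim follows. In particular, at the start of each round $t$, the point $z_t$ minimizes $\phi$, and $|s_j(z_t)|\le16$ for all $j\in J$.

By (12), $|s_t(z_t)|\le1/2$. The function added in step 3 therefore has gradient
$$h=\theta_t\lambda_tB_t(z_t-w_t)+\beta q_t$$
at $z_t$, for some $\beta\in[0,1]$. Hence $\|h\|_t^*\le3/2$.

Let $B^+\succeq B_t$ be the Hessian after step 3, and let $x=z_{t+1}-z_t$. Adding the optimality conditions for $z_t$ and $z_{t+1}$ gives
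$$\langle B^+x,x\rangle\le-\langle h,x\rangle\le\tfrac32\langle B^+x,x\rangle^{1/2}.$$
By (10), $|\langle q_j,x\rangle|\le8\cdot\frac32=12$ for every $j$ that belongs to $J$ after step 3. For these indices $|s_j(z_{t+1})|\le28$, so a release gives $\beta_j\in[0,1]$. ∎

**Lemma 2** *Step 3 changes $\min_{\mathcal Z}\phi$ by at least $3/8$ in a deep round, at least $-5/8$ in a full round, and at least $-9/32$ in a dilation.*

*Proof.* Before step 3, $\phi(z)\ge\phi(z_t)+\frac12\|z-z_t\|_t^2$ on $\mathcal Z$. The added function is at least $\ell_t+\beta s_t$, where $\beta=1/2$ in a dilation and $\beta=1$ otherwise. Put $v=z_t-w_t$ and $x=z-w_t$. The change in the minimum is at least
$$\min_{x\in Z}\Big\{\tfrac12\|x-v\|_t^2+\langle\theta_t\lambda_tB_tv+\beta q_t,x\rangle\Big\}=\tfrac12\|v\|_t^2-\tfrac12\big(\|\beta q_t-(1-\theta_t\lambda_t)B_tv\|_t^*\big)^2 .$$

In a deep round, $\theta_t\lambda_t=1$ and $\|v\|_t=1$, so this is at least $\frac12-\frac18$. In any round, (12) and $\|v\|_t\le1$ show that it is at least
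$$\tfrac12\|v\|_t^2-\tfrac12(\beta/2+\|v\|_t)^2\ge-\beta/2-\beta^2/8 .$$
Substituting $\beta=1$ and $\beta=1/2$ gives the other two bounds. ∎

Cocoercivity is used only in the next lemma. Its determinant argument is of a type common in online learning [5].

**Lemma 3** *If all $G_t$ are $H$-cocoercive on $\mathcal Z$, then $|J|\le517\,S_H(L)$ at all times.*

*Proof.* Raising the eigenvalues of $H$ that are below $L$ up to $L$ preserves both (5) and $S_H(L)$. We may therefore assume that $H\succeq LI$, so that $\ln\det(H/L)=S_H(L)$.

Let $J=\{j_1<\dots<j_m\}$ at some moment, and set
$$M_k:=\rho^{-2}I+\frac1{64}\sum_{i\le k}q_{j_i}q_{j_i}^T .$$
A released index never returns. Hence $j_1,\dots,j_{k-1}$ were in $J$ at the start of round $j_k$, and $M_{k-1}\preceq B_{j_k}$. Since that round was a dilation,
$$\frac{\det M_k}{\det M_{k-1}}=1+\frac{\langle M_{k-1}^{-1}q_{j_k},q_{j_k}\rangle}{64}\ge1+\frac1{256}.$$
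It follows that $\ln\det(\rho^2M_m)\ge m/257$.

On the other hand, (5) and (12) give
$$\langle H^{-1}q_j,q_j\rangle\le\theta_j\langle q_j,w_j-z_j\rangle\le\gamma/2 .$$
Using $I\preceq H/L$, and $\ln\det(I+P)\le\operatorname{tr}P$ for $P\succeq0$, we obtain
$$\ln\det(\rho^2M_m)\le\ln\det\Big(\frac HL+\frac{\rho^2}{64}\sum_{j\in J}q_jq_j^T\Big)\le S_H(L)+\frac{L\rho^2\gamma}{128}\,m=S_H(L)+\frac m{512}.$$
The claim follows because $1/257-1/512>1/517$. ∎

*Proof of Theorem 1.* Lemmas 1 and 3 give the first two claims. Let $m$ be the number of indices released in step 5. Since $c_0=16\cdot517$, we have $m\le T/16$.

Each of the other $n_d-m$ releases raises $\min_{\mathcal Z}\phi$ by at least $2$, and those in step 5 do not lower it. The initial minimum is zero. By Lemma 2, the final function satisfies
$$\min_{\mathcal Z}\phi\ \ge\ \tfrac38(T-n_f-n_d)-\tfrac58n_f-\tfrac9{32}n_d+2(n_d-m)\ \ge\ \frac T4-n_f+n_d .$$

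Now let $z\in\mathcal Z$ satisfy $\|z-z_1\|\le R$. By (11), the final function also satisfies
$$\phi(z)=\frac{\|z-z_1\|^2}{2\rho^2}+\sum_{t=1}^T\big(\ell_t(z)+\beta_ts_t(z)\big)\le\frac T8+\sum_{t=1}^T\theta_t\langle\bar g_t,z-w_t\rangle .$$
The two inequalities give (13). ∎

When $\mathcal Z=Z$, every step is explicit. In step 1, $\lambda_t=\|g_t\|_t^*$ and $w_t=z_t-B_t^{-1}g_t/\lambda_t$, with $w_t=z_t$ if $g_t=0$. In step 3, $z_{t+1}=z_t-(B^+)^{-1}h$, in the notation of Lemma 1. If $Q$ has columns $q_j$, $j\in J$, then the inverse of (10) is
$$\rho^2I-\rho^4Q(64I+\rho^2Q^TQ)^{-1}Q^T .$$
Suppose that $|J|\le m$ throughout. The small inverse is updated in $\mathcal O(m^2)$ operations when an index enters or leaves, and each index does so at most once. Apart from the evaluations of $G_t$, a round thus costs $\mathcal O((m+1)(m+\dim Z))$ arithmetic operations on average.

## 4 First-order methods based on the scheme

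### 4.1 Cone linear systems

**Dilation method for the CCLS:**

0) Let $\tau,R>0$ and an integer $T\ge1$ be given.

1) Run the scheme for $T$ rounds on $\mathcal Z=U\times V$, with $z_1=(u_0,0)$, $L=2$ and radius $\sqrt2R$. Use the map (8) in every round.

2) With $\Theta=\sum_t\theta_t$, return
$$\hat u=\frac1\Theta\sum_{t=1}^T\theta_t\big[(1-\beta_t)p(z_t)+\beta_tp(w_t)\big].\tag{14}$$

**end**

A round uses two projections onto each of $\mathcal U$ and $\mathcal K^*$, and four products with each of $\mathcal E$ and $\mathcal E^*$. All other work is the linear algebra described above. By Theorem 1 and Proposition 1, $|J|\le2068\,S_{\mathcal E}(\tau)$. The weights in (14) play the role of an accuracy certificate in the sense of [16].

**Theorem 2** *If $\|\bar u-u_0\|\le R$ and $T\ge4c_0S_{\mathcal E}(\tau)$, then $\hat u\in\mathcal U$ and*
$$\operatorname{dist}_{\mathcal K^*}(\mathcal E\hat u-e)\le\frac{64\,\tau R}{T}.$$

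*Proof.* By Proposition 1, Theorem 1 applies with $H=W^2$. Here $\gamma=T/(64R^2)$.

The point (14) is a convex combination of points of $\mathcal U$. Let $\hat r$ be the same combination of the vectors $r(z_t)$ and $r(w_t)$. Then $E\hat u-\hat r\in C$, so
$$\operatorname{dist}_{\mathcal K^*}(\mathcal E\hat u-e)\le\tau\|\hat r\| .$$

We may assume that $\hat r\ne0$. Put $\bar v=R\hat r/\|\hat r\|$ and $\bar z=(\bar u,\bar v)$, so that $\|\bar z-z_1\|\le\sqrt2R$. Since $\mathcal Z$ is the whole space,
$$\theta_t\langle g_t,w_t-z_t\rangle=-\theta_t\lambda_t\ge-1 .$$
Applying (9) at $z_t$ and at $w_t$ therefore gives
$$\theta_t\langle\bar g_t,w_t-\bar z\rangle\ge\theta_t\langle(1-\beta_t)r(z_t)+\beta_tr(w_t),\bar v\rangle-(1-\beta_t).$$
We have $\beta_t=1$ outside the dilations, so $\sum_t(1-\beta_t)\le n_d$. Summing and using (13), we find
$$\Theta R\|\hat r\|\le n_f\le\Theta/\gamma .$$
Hence $\|\hat r\|\le64R/T$. ∎

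The residual can be computed, so doubling $T$ removes any need to know the spectrum.

**Corollary 1** *Let $\epsilon>0$. Run the method from $u_0$ with $T=1,2,4,\dots$ until $\operatorname{dist}_{\mathcal K^*}(\mathcal E\hat u-e)\le\epsilon$.*

*a) If a positive $R\ge\|\bar u-u_0\|$ is given and each run uses $\tau=\epsilon T/(64R)$, then the total number of rounds is $\mathcal O(1+\mathcal N)$, with $\mathcal N$ defined in (3).*

*b) If $\tau>0$ is given and each run uses $R=\epsilon T/(64\tau)$, then the total number of rounds is $\mathcal O(1+\tau\|\bar u-u_0\|/\epsilon+S_{\mathcal E}(\tau))$.*

*Proof.* For a), fix any $\tau'>0$ and suppose that $T\ge\max\{64\tau'R/\epsilon,\ 4c_0S_{\mathcal E}(\tau')\}$. Then $\tau\ge\tau'$, so $S_{\mathcal E}(\tau)\le S_{\mathcal E}(\tau')$, and the run succeeds by Theorem 2.

For b), Theorem 2 applies once $T\ge\max\{64\tau\|\bar u-u_0\|/\epsilon,\ 4c_0S_{\mathcal E}(\tau)\}$. In both cases the total number of rounds is less than twice the last value of $T$. ∎

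Part b) with $\tau=\|\mathcal E\|$ recovers the order of the bound in [10] without knowledge of $R$.

For $p\ge1$ we have $\ln_+x\le x^p$, and so $S_M(\tau)\le(\|M\|_{(p)}/\tau)^p$. The first bound in (4) follows by taking $p=2$ and $\tau^3=\|\mathcal E\|_F^2\epsilon/R$. The second follows by taking $\tau=\max\{\sigma_{k+1}(\mathcal E),\epsilon/R\}$.

For cone programs, $b$ and $c$ enter the bound only through $R$ and one logarithm.

**Corollary 2** *Suppose that (6) has a pair of optimal solutions with equal values within a given distance $R$ of $u_0$. The procedure of Corollary 1a), applied to (7), finds $x\in\mathcal L$ and $y\in Y$ such that*
$$\max\big\{\|\mathcal Ax-b\|,\ \operatorname{dist}_{\mathcal L^*}(c-\mathcal A^*y),\ \langle c,x\rangle-\langle b,y\rangle\big\}\le\epsilon .$$
*For all $p\ge1$ simultaneously, the number of projections onto $\mathcal L$ and of products with $\mathcal A$ and $\mathcal A^*$ is*
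$$\mathcal O\Big(1+\Big(\frac{\|\mathcal A\|_{(p)}R}{\epsilon}\Big)^{p/(p+1)}+\ln_+\frac{(\|\mathcal A\|+\|b\|+\|c\|)R}{\epsilon}\Big).$$

*Proof.* The operator $\mathcal E^*\mathcal E$ is $\operatorname{diag}(\mathcal A^*\mathcal A,\mathcal A\mathcal A^*)$ plus a positive semidefinite operator of rank at most one. Eigenvalue interlacing gives
$$S_{\mathcal E}(\tau)\le2S_{\mathcal A}(\tau)+\ln_+(\|\mathcal E\|/\tau).$$
Also, $\|\mathcal E\|\le\|\mathcal A\|+\|b\|+\|c\|$. Now take $\tau=\max\{\epsilon/R,\ (\|\mathcal A\|_{(p)}^p\epsilon/R)^{1/(p+1)}\}$ in (3). Projections onto $\mathcal L^*$ are obtained from $\Pi_{\mathcal L^*}(s)=s+\Pi_{\mathcal L}(-s)$. ∎

### 4.2 Smooth convex minimization

We turn to (1). Assume that $f$ is convex and continuously differentiable on a convex set $\Omega\supseteq\mathcal U$ with nonempty interior. Assume also that, for some $H\succeq0$,
$$f(u)\le l_f(u;x)+\tfrac12\langle H(u-x),u-x\rangle\qquad\forall u,x\in\Omega.\tag{15}$$
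A convex function with an $L_f$-Lipschitz gradient on $\mathcal U$ satisfies this with $\Omega=\mathcal U$ and $H=L_fI$, after restriction to the affine hull of $\mathcal U$. The smooth formulations $f(u)=\psi(\mathcal Eu-e)$ of [10] satisfy it with $H=L_\psi\mathcal E^*\mathcal E$, where $L_\psi$ is the Lipschitz constant of $\psi'$.

The method below does not use $H$. Its outer recursion is that of Nesterov's method [18], with the damped update of Carmon et al. [3] in the rounds that are not full.

**Accelerated dilation method:**

0) Let $L,R>0$ and an integer $T\ge1$ be given. Start the scheme on $\mathcal Z=\mathcal U$ with $z_1=u_0$. Set $A_1=0$ and $y_1=u_0$.

1) Before round $t$, let $a_t>0$ solve $a_t^2=A_t+a_t$, and define
$$x_t(z)=\frac{A_ty_t+a_tz}{A_t+a_t},\qquad G_t(z)=a_tf'(x_t(z)).$$

2) After round $t$, set
$$\kappa_t=\frac{\theta_t}\gamma,\qquad A_{t+1}=A_t+\kappa_ta_t,\qquad y_{t+1}=\frac{A_ty_t+\kappa_ta_tw_t}{A_{t+1}} .$$

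3) After round $T$, return $y_{T+1}$.

**end**

The method evaluates $f'$ exactly $2T$ times. Let $\mathcal X\subseteq\mathcal U$ be the set of evaluation points.

**Theorem 3** *Under the above assumptions, if $T\ge c_0S_H(L)$, then $y_{T+1}\in\mathcal U$, and every $u\in\mathcal U$ with $\|u-u_0\|\le R$ satisfies*
$$f(y_{T+1})-f(u)\ \le\ f(y_{T+1})-\max_{x\in\mathcal X}l_f(u;x)\ \le\ \frac{128\,LR^2}{T^2}.\tag{16}$$

*Proof.* Feasibility and the first inequality follow from convexity. As in Lemma 3, we may assume that $H\succeq LI$. By Proposition 2 of the Appendix, $f'$ is $H$-cocoercive. Since $x_t(z')-x_t(z)=(z'-z)/a_t$, so is every $G_t$.

Put $\underline f:=\max_{x\in\mathcal X}l_f(u;x)$ and
$$F_t(z):=(A_t+a_t)f(x_t(z))-A_tf(y_t).$$
This function is convex and has gradient $G_t$. For $z\in\{z_t,w_t\}$,
$$l_{F_t}(u;z)=A_t\,l_f(y_t;x_t(z))+a_t\,l_f(u;x_t(z))-A_tf(y_t)\le a_t\underline f .$$

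Let $m_t:=F_t(w_t)-a_t\underline f$. The case $z=w_t$ gives $\langle g_t',w_t-u\rangle\ge m_t$. The case $z=z_t$, combined with $F_t(z_t)\ge l_{F_t}(z_t;w_t)$, gives
$$\langle g_t,w_t-u\rangle\ge m_t-\langle g_t'-g_t,w_t-z_t\rangle .$$
By (12), it follows that
$$\theta_t\langle\bar g_t,w_t-u\rangle\ge\theta_tm_t-(1-\beta_t)/2 .\tag{17}$$

Next, $\kappa_t\in(0,1]$ and
$$A_{t+1}y_{t+1}=(1-\kappa_t)A_ty_t+\kappa_t(A_t+a_t)x_t(w_t).$$
Convexity of $f$ therefore yields
$$A_{t+1}\big(f(y_{t+1})-\underline f\big)\le A_t\big(f(y_t)-\underline f\big)+\kappa_tm_t .$$
Summing this inequality and using (17) and (13), we obtain
$$\gamma A_{T+1}\big(f(y_{T+1})-\underline f\big)\le n_f-T/8 .$$

If $f(y_{T+1})\le\underline f$, there is nothing to prove. Otherwise $n_f>T/8$. The sequence $A_t$ increases, and in a full round $\sqrt{A_{t+1}}=a_t\ge\sqrt{A_t}+1/2$. Hence $A_{T+1}\ge n_f^2/4$, and
$$f(y_{T+1})-\underline f\le\frac{4(n_f-T/8)}{\gamma n_f^2}\le\frac8{\gamma T}=\frac{128LR^2}{T^2}.$$
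The second inequality is equivalent to $(n_f-T/4)^2\ge0$. ∎

Suppose that a minimizer lies within distance $R$ of $u_0$, and that $H\ne0$. The choice $L=\|H\|$ gives the order of Theorem 2 of [10]. The choice $L=c_0\operatorname{tr}(H)/T$ gives
$$f(y_{T+1})-\bar f=\mathcal O\big(\operatorname{tr}(H)R^2/T^3\big).$$
The choice $L=\epsilon T^2/(128R^2)$ needs no information about $H$. It gives error at most $\epsilon$ whenever $T\ge\max\{R\sqrt{128L'/\epsilon},\ c_0S_H(L')\}$ for some $L'>0$.

Applying Theorem 3 to a dual function covers the arbitrary norms and Bregman distances allowed in Corollary 1 of [10]. In the notation of that paper, one takes $d=d_U(\cdot\,;u_0)/\sigma_U$ below.

**Corollary 3** *Let $U$ carry an arbitrary norm $\|\cdot\|_U$, and let $V$ carry a scalar product norm. Let $d:\mathcal U\to[0,\infty)$ be continuous and strongly convex with modulus one, and let a positive $D\ge d(\bar u)$ be given. Suppose that $H\succeq0$ satisfies*
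$$(\|\mathcal E^*v\|_U^*)^2\le\langle Hv,v\rangle\qquad\forall v\in V .$$
*If $\tau>0$ and $T\ge\max\{1,c_0S_H(\tau^2)\}$ is an integer, then a point $\hat u\in\mathcal U$ with*
$$\operatorname{dist}_{\mathcal K^*}(\mathcal E\hat u-e)\le23\,\tau\sqrt D/T$$
*can be found using $2T$ minimizations over $\mathcal U$ of $d$ plus a linear function, and $2T$ products with each of $\mathcal E$ and $\mathcal E^*$. The method also solves convex subproblems that involve $\mathcal K$ but need no further access to $\mathcal U$ or $\mathcal E$.*

*Proof.* Define
$$\chi(v):=\max_{u\in\mathcal U}\{-\langle v,\mathcal Eu-e\rangle-d(u)\},$$
and let $u(v)$ be the maximizer. The conjugate of a closed function that is strongly convex with modulus one has a 1-Lipschitz gradient in the dual norm, and this gradient is the maximizer (cf. Theorem 1 of [18]). Hence $\chi$ satisfies (15) on $V$, and
$$l_\chi(v;x)=-\langle v,\mathcal Eu(x)-e\rangle-d(u(x)).$$
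Taking $u=\bar u$ in the definition shows that $\chi\ge-D$ on $-\mathcal K$.

Apply the accelerated method to $\chi$ on $-\mathcal K$, starting from $0$, with $L=\tau^2$ and $R=T\sqrt{D/128}/\tau$. Let $\hat u$ minimize the residual over the convex hull of $\{u(x):x\in\mathcal X\}$, and let $\delta$ be the minimum. Recall that
$$\operatorname{dist}_{\mathcal K^*}(r)=\max\{\langle v,r\rangle:v\in-\mathcal K,\ \|v\|\le1\}.$$
By the minimax theorem, there is $v\in-\mathcal K$ with $\|v\|\le R$ such that $\langle v,\mathcal Eu(x)-e\rangle\ge R\delta$ for all $x\in\mathcal X$. Thus $l_\chi(v;x)\le-R\delta$ on $\mathcal X$, and (16) gives $-D+R\delta\le D$. Finally, $2D/R\le23\tau\sqrt D/T$. ∎

Taking $H=\|\mathcal E\|^2I$ and $\tau=\|\mathcal E\|$ recovers the order of the bound in [10].

## 5 A lower bound for every spectrum

We now show that (3) is essentially the number of projections required, even when $\mathcal E$ is fully known, $e=0$ and $\mathcal K^*=\{0\}$. A method receives $\mathcal E$, $R$, $\epsilon$ and $u_0$. It may perform any computation, but it learns about $\mathcal U$ only by requesting $\Pi_{\mathcal U}(x)$ at points $x$ of its choice.

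**Theorem 4** *Let $R,\epsilon>0$, and let $N\ge0$ be an integer with $\dim\ker\mathcal E\ge2N+2$. Consider all pairs $(u_0,\mathcal U)$ in which $\mathcal U$ is a polytope that contains $u_0$ and a point $\bar u\in\ker\mathcal E$ with $\|\bar u-u_0\|\le R$. Suppose that, for each such pair, a deterministic method uses at most $N$ projections and returns $\hat u\in\mathcal U$ with $\|\mathcal E\hat u\|\le\epsilon$. Then*
$$N+1\ \ge\ \frac1{29}\inf_{\tau>0}\Big\{\frac{\tau R}\epsilon+\sum_{i\ge2}\ln_+\frac{\sigma_i(\mathcal E)}\tau\Big\}.\tag{18}$$

The proof combines two resisting oracle ideas of Nemirovski and Yudin [17]: repeated subdivision in a fixed dimension, and the choice of new directions orthogonal to past queries.

*Proof.* Write $\sigma_i=\sigma_i(\mathcal E)$. Scaling $u$, $R$ and $\epsilon$ by a common factor, we may assume that $R=4\sqrt{N+1}$. Put
$$\tau:=\frac{23(N+1)\epsilon}R,\qquad n_i:=\Big\lceil\frac{\ln_+(\sigma_{2i}/\tau)}{\ln16}\Big\rceil .$$
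We have $\sum_{i\ge2}\ln_+(\sigma_i/\tau)\le6\sum_in_i$. Thus (18) holds if $\sum_in_i\le N$. We assume that $\sum_in_i\ge N+1$ and construct an instance on which the method fails. We may also assume that it makes exactly $N$ queries.

*Step 1: selections in planes.* Let $F=(\ker\mathcal E)^\perp$. For each $i$ with $n_i>0$, let $F_i\subseteq F$ be the plane spanned by the right singular vectors numbered $2i-1$ and $2i$. We identify it with $\mathbb R^2$. Each plane has a state $(j,c)$, initially $(0,0)$. The state determines a parallelogram and an interval:
$$P(j,c)=\{2^{-j}(\alpha,\ 8^{-j}\beta-c\alpha):|\alpha|\le1,\ |\beta|\le\tfrac12\},\qquad I(j,c)=[c-8^{-j},\,c+8^{-j}].$$
Call $F_i$ *live* if $j<n_i$.

Given $y\in F$, a *selection* chooses a vertex $a$ that maximizes $\langle y,a\rangle$ over all live parallelograms. If this vertex has first parameter $\alpha\in\{-1,1\}$, the state of its plane becomes $(j+1,\ c+\frac78\alpha8^{-j})$. At least $N+1$ selections are possible. They have three properties.

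(i) The new parallelogram lies in the old one, and both contain $0$. Indeed, the point with new parameters $(\alpha',\beta')$ has old parameters $(\alpha'/2,\ (\beta'-7\alpha\alpha')/16)$.

(ii) The new interval lies in the old one, and hence in $[-1,1]$. In particular $|c|+8^{-j}\le1$ in every state, so $\|a\|^2\le2\cdot4^{-j}$.

(iii) Every $\xi$ in the new interval satisfies
$$\langle(\xi,1),a\rangle=2^{-j}\big(\alpha(\xi-c)+8^{-j}\beta\big)\ge16^{-j}/4 .$$

Let $a_0,\dots,a_N$ be any successive selections. Put $a_{N+1}=0$ and $b_t=a_t-a_{t-1}$ for $1\le t\le N+1$. Orthogonality of the planes, (ii) and the Cauchy–Schwarz inequality give $\|\sum_t\mu_ta_t\|^2\le\frac83\sum_t\mu_t^2$ for all scalars $\mu_t$. Therefore
$$\Big\|\sum_t\mu_tb_t\Big\|^2\le\frac{32}3\sum_t\mu_t^2 .$$
The matrix $16I-(\langle b_s,b_t\rangle)_{s,t}$ is thus positive definite. Let $\Gamma$ be its lower triangular Cholesky factor. It has positive diagonal, and its row $t$ depends only on $a_0,\dots,a_t$.

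*Step 2: the oracle.* Select $a_0$ using $y=0$, and set $u_0=a_0$. We construct orthonormal vectors $h_1,h_2,\dots$ in $\ker\mathcal E$ and put
$$p_t:=b_t+\sum_{s\le t}\Gamma_{ts}h_s,\qquad u_t:=u_{t-1}+p_t .\tag{19}$$
The vectors $p_t$ are then mutually orthogonal and have norm $4$. Moreover, $\Pi_Fu_t=a_t$.

On receiving the query $x_t$, write
$$x_t-u_0=y_t+v_t+v_t',$$
where $y_t\in F$, $v_t\in\operatorname{span}\{p_s:s<t\}$, and $v_t'$ is orthogonal to
$$F+\operatorname{span}\{p_s:s<t\}=F+\operatorname{span}\{h_s:s<t\}.$$
Select $a_t$ using $y_t$. Choose a unit vector $h_t\in\ker\mathcal E$ orthogonal to $h_1,\dots,h_{t-1}$ and $x_1,\dots,x_t$. Define $u_t$ by (19), and answer with the projection $\pi_t$ of $x_t$ onto $\operatorname{conv}\{u_0,\dots,u_t\}$.

When the method returns $\hat u$, choose a unit vector $h_{N+1}\in\ker\mathcal E$ orthogonal to the earlier $h_t$, to all queries and to $\hat u$. The assumption on the kernel makes this possible. Define $u_{N+1}$ by (19), and set
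$$\mathcal U:=\operatorname{conv}\{u_0,\dots,u_{N+1}\},\qquad\bar u:=u_{N+1}.$$
Then $\mathcal E\bar u=0$ and $\|\bar u-u_0\|=R$.

*Step 3: the answers are projections onto $\mathcal U$.* Fix $t\le N$ and $s>t$. The vector $v_t'$ is orthogonal to $F$ and to every $h_k$, and hence to every $p_k$. The vectors $v_t$ and $\pi_t-u_0$ lie in the span of $p_1,\dots,p_t$, which is orthogonal to $u_s-u_t$. Consequently,
$$\langle x_t-\pi_t,\,u_s-u_t\rangle=\langle y_t,\,a_s-a_t\rangle\le0 .$$
The inequality holds because, by (i), $a_s$ lies in a parallelogram that was live when $a_t$ was selected.

Adding $\langle x_t-\pi_t,u_t-\pi_t\rangle\le0$ gives $\langle x_t-\pi_t,u_s-\pi_t\rangle\le0$. For $s\le t$, this inequality holds by the definition of $\pi_t$. Hence $\pi_t=\Pi_{\mathcal U}(x_t)$.

*Step 4: the residual.* By hypothesis, $\hat u\in\mathcal U$. Only $u_{N+1}$ has a component along $h_{N+1}$, so $\hat u$ is a convex combination of $u_0,\dots,u_N$. Let $\nu_i$ be the total weight of the indices $t$ whose selections were made in $F_i$. The numbers $\nu_i$ sum to one, and at most $N+1$ of them are nonzero.

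Choose $\xi$ in the final interval of $F_i$. By (iii) and $\|(\xi,1)\|\le\sqrt2$,
$$\|\Pi_{F_i}\hat u\|\ge\frac{\nu_i\,16^{-(n_i-1)}}{4\sqrt2}.$$
Since $\sigma_{2i}16^{-(n_i-1)}\ge\tau$, it follows that
$$\|\mathcal E\hat u\|^2\ge\sum_{i:\,n_i>0}\sigma_{2i}^2\|\Pi_{F_i}\hat u\|^2\ge\frac{\tau^2}{32}\sum_i\nu_i^2\ge\frac{\tau^2}{32(N+1)}=\frac{529}{512}\,\epsilon^2 .$$
This contradicts $\|\mathcal E\hat u\|\le\epsilon$. ∎

If $\sigma_2>0$, then $S_{\mathcal E}(\tau)\le2\sum_{i\ge2}\ln_+(\sigma_i/\tau)+\ln(\sigma_1/\sigma_2)$. Corollary 1a) and Theorem 4 therefore agree up to an absolute factor and an additive term $\mathcal O(1+\ln(\sigma_1/\sigma_2))$.

## 6 Concluding remarks

For scalar product norms, we replaced the bound $\|\mathcal E\|R/\epsilon$ of [10] by the quantity (3), counting both projections and matrix-vector products. Each singular value above the threshold $\tau$ contributes only a logarithm.

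The gain has a cost. The method stores $\mathcal O(1+S_{\mathcal E}(\tau))$ vectors and a small matrix, and it performs low-rank linear algebra in each round. Our constants are large, the analysis assumes exact arithmetic, and we report no computational experiments. In Theorem 3 with constraints, and in Corollary 3 with a general cone, the subproblems may be harder than a single projection.

The lower bound concerns deterministic methods and sets given only by a projection oracle. It does not exclude faster methods that use the structure of a particular cone, such as the semidefinite cone. We also leave open whether Theorem 3 has an analogue for arbitrary norms.

## Appendix

The following form of the Baillon–Haddad theorem is known [21]. We include a proof for completeness.

**Proposition 2** *Let $f$ be convex and continuously differentiable on a convex set $\Omega$ with nonempty interior. If (15) holds with $H\succ0$, then $f'$ is $H$-cocoercive on $\Omega$.*

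*Proof.* Write $|g|^2=\langle H^{-1}g,g\rangle$. Let $x,x'\in\Omega$ and $g=f'(x')-f'(x)$.

Suppose first that $x'-H^{-1}g$ and $x+H^{-1}g$ belong to $\Omega$. At the first of these points, compare the lower bound $l_f(\cdot\,;x)$ with the upper bound (15) based at $x'$. This gives $f(x')-l_f(x';x)\ge|g|^2/2$. Exchanging $x$ and $x'$ and adding, we obtain $|g|^2\le\langle g,x'-x\rangle$.

Now let $x$ and $x'$ be any interior points. Divide the segment between them into $k$ equal parts, with gradient differences $g_1,\dots,g_k$. By uniform continuity of $f'$ on the segment, the first case applies to every part when $k$ is large. Hence
$$|g|^2\le k\sum_{i=1}^k|g_i|^2\le\sum_{i=1}^k\langle g_i,x'-x\rangle=\langle g,x'-x\rangle .$$
Continuity extends this inequality to all of $\Omega$. ∎
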